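# Versatile Belief Change Operators in Every Tarskian Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimaldi, Martinez and Rodriguez proved that, in a topological Tarskian logic, the elementary versatile operators are the intersections of two elementary revisions. This article keeps their postulates and removes the hypothesis on the logic: in every Tarskian logic, these operators are exactly the intersections of elementary revisions performed in two rounds, with one second-round factor for each non-prime world. This number of factors, which may be infinite, is optimal in the worst case, and the original formula is complete precisely when the lattice of belief sets is distributive. Finite constructions nevertheless exist beyond distributivity. For a finitary logic whose lattice of belief sets is complemented and modular, boundedly many revisions suffice iff the lines of the lattice have bounded size. If its largest line has $\lambda\ge3$ points, the optimal number is $\lambda+O(\log\lambda)$ in any dimension. Thus a constant number of revisions suffices in the biconditional fragment of classical logic, whereas the logic of equivalences between $n$ atoms requires at least $(1-o(1))\ln n$.

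## 1 Introduction

In the AGM theory (Alchourrón et al. 1985), revision gives priority to the new information. One way to weaken this priority is to revise in both directions and retain what the two outcomes share. The idea appears in arbitration (Liberatore and Schaerf 1998) and is closely related to moderated revision (Grimaldi et al. 2024). Through their Abstract Worlds Semantics (AWS), Grimaldi, Martinez and Rodriguez (2026), henceforth GMR, unify classical and non-prioritized change in the family of *versatile* operators, whose outcome lies between $K\cap M$ and $K+M$. Their representation theorem (Theorem 2.8 for worlds, Theorem 4.4 for belief sets) writes each such operator as $(K*M)\cap(M*'K)$. The belief set version assumes a topological logic, which excludes Horn logic and linear equations, among others. GMR remark that distributivity is sufficient, and that they have no representation theorem for arbitrary Tarskian logics.

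We give such a theorem. The postulates are unchanged, and the construction gains a second round of revisions that disappears in the topological case. We then ask how many revisions are needed. In general infinitely many may be, even if contractions are allowed. For finitary logics with a complemented modular lattice of belief sets, we decide when the number is finite and compute it up to a logarithmic additive term. This last result carries most of the technical work.

The closest work outside belief change concerns aggregation functions. Halaš and Pócs (2016) generate these monotone functions from lattice operations and simple test functions, and Botur et al. (2018) do so on finite lattices for those lying between meet and join. Our general construction follows the same interpolation idea. Here the functions need not be monotone, the generators are required to be revisions, and their number is the quantity of interest.

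Section 2 determines the exact scope of the GMR construction. Section 3 presents the representation theorem for all Tarskian logics and its optimality. Section 4 studies finite constructions, and Section 5 lists the remaining questions. Proofs are collected in the Appendix and use the axiom of choice.

## 2 Versatile Operators and Pairs of Revisions

We follow the notation of GMR. A Tarskian logic $\mathcal L=\langle\mathbb L,Cn\rangle$ is a set with a closure operator. Its belief sets form a complete lattice $\mathcal K$, with meet $\cap$ and join $K+M=Cn(K\cup M)$. We write $[D,U]=\{X\in\mathcal K\mid D\subseteq X\subseteq U\}$. The logic is called distributive, modular or complemented when $\mathcal K$ is.

A *representation* is a set $\mathcal V$ of worlds, each identified with a belief set $T_v\ne\mathbb L$, such that every belief set is an intersection of sets $T_v$. Every Tarskian logic has one, and we fix one arbitrarily. Put
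$$\|M\|=\{v\mid M\subseteq T_v\},\qquad \mathcal T(A)=\bigcap_{v\in A}T_v,\qquad Cl(A)=\|\mathcal T(A)\|,$$
with $\mathcal T(\emptyset)=\mathbb L$. For belief sets we have $\mathcal T(\|K\|)=K$, $\|K+M\|=\|K\|\cap\|M\|$ and $\|K\cap M\|=Cl(\|K\|\cup\|M\|)$. A *world-selection function* is a map $\sigma$ on pairs of sets of worlds with $\sigma(A,B)\subseteq(A\cup B)^c$.

A world $v$ is *prime* if $K\cap M\subseteq T_v$ implies $K\subseteq T_v$ or $M\subseteq T_v$, for all $K,M\in\mathcal K$. We denote by $\mathcal N$ the set of non-prime worlds. The representation is *topological* iff $\mathcal N=\emptyset$ (GMR, Proposition 3.12).

**Definition 2.1 (GMR).** An operator $*:\mathcal K\times\mathcal K\to\mathcal K$ is an *elementary revision* if $M\subseteq K*M\subseteq K+M$ for all $K,M$. An operator $\circledcirc:\mathcal K\times\mathcal K\to\mathcal K$ is an *elementary versatile* operator if it satisfies:

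- $K\cap M\subseteq K\circledcirc M$ (shared success).
- $K\circledcirc M\subseteq K+M$ (inclusion).

We omit the word "elementary" from now on. Note that the expansion $+$ is a revision.

**Example 2.2.** In Horn logic over $p,q$, let $K=Cn(\{p,\neg q\})$ and $M=Cn(\{\neg p,q\})$. Horn models are closed under coordinatewise minimum, so $\|K\cap M\|=\{(1,0),(0,1),(0,0)\}$. An agent who accepts only the negative claim of each side reaches $X=Cn(\{\neg p,\neg q\})$, which both postulates allow. However, $K*M\in\{M,\mathbb L\}$ and $M*'K\in\{K,\mathbb L\}$, so no pair of revisions intersects to $X$. The missing world, $(0,0)$, is non-prime.

### 2.1 Split Operators

The pairs of revisions can be axiomatized in any logic by strengthening shared success.

**Definition 2.3.** A belief set $X$ is *split* for $(K,M)$ if $X\subseteq K+M$ and $X=(X+K)\cap(X+M)$. An operator is *split* if all its outcomes are, that is, if it satisfies inclusion and:

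- $K\circledcirc M=((K\circledcirc M)+K)\cap((K\circledcirc M)+M)$ (separation).

**Theorem 2.4.** *Let $\circledcirc$ be a belief set operator in a Tarskian logic. The following are equivalent:*

1. *$\circledcirc$ is split;*
2. *there are revisions $*,*'$ such that $K\circledcirc M=(K*M)\cap(M*'K)$;*
3. *there are world-selection functions $\sigma,\rho$ such that, with $A=\|K\|$ and $B=\|M\|$,*
$$K\circledcirc M=(K+M)\cap\mathcal T(\sigma(A,B^c))\cap\mathcal T(\rho(B,A^c)).$$

*Proof in Appendix.*

GMR also characterize versatile operators as those *based on a world versatile operator*. This means that $\|K\circledcirc M\|=\|K\|\circledcirc_w\|M\|$, where $A\cap B\subseteq A\circledcirc_wB\subseteq A\cup B$ for all $A,B\subseteq\mathcal V$. The different parts of their theorem have different ranges of validity.

**Theorem 2.5.** *Let $\mathcal L$ be a Tarskian logic with a fixed representation.*

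1. *Every versatile operator is based on a world versatile operator iff the representation is topological.*
2. *Every versatile operator is split iff $\mathcal L$ is distributive.*
3. *Every split operator determines its pair $(*,*')$ uniquely iff $\mathcal L$ is modular.*

*Proof in Appendix.*

The "if" directions of the first two items are due to GMR. Their converses show that a theorem for non-distributive logics requires a new construction.

## 3 Versatile Operators in Arbitrary Tarskian Logics

Example 2.2 suggests selecting worlds from $Cl(A\cup B)\setminus(A\cup B)$. A revision cannot select them directly from $K$ and $M$, but it can once $K+M$ and $K\cap M$ have been formed.

**Definition 3.1.** For $v\in\mathcal V$, the *revision towards $v$* is
$$P*_vQ=\begin{cases}(P+Q)\cap T_v&\text{if }Q\subseteq T_v,\\ P+Q&\text{otherwise.}\end{cases}$$
The operators *generated* by a family $\mathcal F$ of revisions form the least class that contains the two projections, is closed under pointwise intersection of non-empty families, and contains $(K,M)\mapsto f(K,M)*g(K,M)$ whenever it contains $f,g$ and $*\in\mathcal F$.

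**Theorem 3.2.** *Let $\circledcirc$ be a belief set operator in any Tarskian logic. The following are equivalent:*

1. *$\circledcirc$ satisfies shared success and inclusion;*
2. *there are world-selection functions $\sigma,\rho,\tau$, with $\tau(A,B)\subseteq Cl(A\cup B)$, such that for $A=\|K\|$ and $B=\|M\|$,*
$$K\circledcirc M=(K+M)\cap\mathcal T(\sigma(A,B^c))\cap\mathcal T(\rho(B,A^c))\cap\mathcal T(\tau(A,B));$$
3. *there are revisions $*,*'$ and split operators $\circledcirc_v$, for $v\in\mathcal N$, such that*
$$K\circledcirc M=(K*M)\cap(M*'K)\cap\bigcap_{v\in\mathcal N}\big((K+M)*_v(K\circledcirc_vM)\big);$$
4. *$\circledcirc$ is generated by revisions.*

*Proof in Appendix.*

The revisions $*_v$ of the second round do not depend on $\circledcirc$. In a topological representation, $\tau$ is empty on closed sets and there is no second round, so we recover both constructions of GMR's Theorem 4.4.

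### 3.1 Optimality of the Construction

One might hope for a shorter formula using deeper nesting or other classical operators. Call an operator *one-sided* if each outcome is comparable under inclusion with at least one of the two arguments. Intersection, expansion, revisions, contractions, credibility-limited revisions and filtered revisions are all one-sided.

For a cardinal $\kappa\ge3$, let $\mathcal L_\kappa$ have $\kappa$ sentences, with $Cn(X)=X$ if $|X|\le1$ and $Cn(X)=\mathbb L$ otherwise. The singletons form a representation with $|\mathcal N|=\kappa$.

**Theorem 3.3.** *Let $\kappa\ge3$.*

1. *Some versatile operator of $\mathcal L_\kappa$ is not generated by any family of fewer than $\kappa$ revisions. It also needs $\kappa$ second-round factors in Theorem 3.2(3), even if the $*_v$ are replaced by arbitrary revisions.*
2. *If $\kappa$ is infinite, some versatile operator of $\mathcal L_\kappa$ is not a finite composition of one-sided operators.*

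*Proof in Appendix.*

The lattice of $\mathcal L_{\aleph_0}$ is that of homogeneous linear equations in two rational unknowns. Hence the infinite intersection is already unavoidable in a familiar finitary logic.

## 4 Finite Constructions beyond Distributivity

We now look for non-distributive logics in which the representation remains finite.

**Definition 4.1.** A *construction with $k$ steps* starts with the list $K,M$. Each step appends $P*Q$, where $*$ is a revision and $P,Q$ are intersections of non-empty sets of earlier entries. The result is the intersection of a non-empty set of entries. The revision and the positions used at each step, and the positions used in the result, are fixed independently of $K,M$.

The *revision number* $\operatorname{rn}(\mathcal L)$ is the least $k$ such that every versatile operator has a construction with $k$ steps. It is $\infty$ if there is no such $k$.

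Expansions count as steps, and unused steps are allowed. By Theorem 2.5, $\operatorname{rn}(\mathcal L)\le2$ for distributive logics. By Theorem 3.2, $\operatorname{rn}(\mathcal L)\le3|\mathcal N|+3$ when $\mathcal N$ is finite. Lower bounds pass from intervals to the whole logic.

**Lemma 4.2.** *If the lattice of belief sets of $\mathcal L'$ is isomorphic to an interval of that of $\mathcal L$, then $\operatorname{rn}(\mathcal L')\le\operatorname{rn}(\mathcal L)$.*

*Proof in Appendix.*

### 4.1 Complemented Modular Logics

The central case is the lattice of subspaces of a vector space $E$. Let $A,B$ now denote subspaces with $A\cap B=0$. A *box* is a subspace $A'\oplus B'$ with $A'\subseteq A$ and $B'\subseteq B$. A *diagonal* is a subspace $\Gamma\subseteq A\oplus B$ with $\Gamma\cap A=\Gamma\cap B=0$. The projections $\pi_A,\pi_B$ are injective on every diagonal.

Boxes are split, so the first round produces them. The difficulty is to produce diagonals. The first lemma moves one diagonal to another using boxes. It is a form of the composition of perspectivities used in coordinatization (von Neumann 1960).

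**Lemma 4.3.** *Let $\Gamma,Y$ be diagonals of the same dimension $e$, finite or infinite. Suppose their projections have codimension at least $e$ in $A$ and in $B$, respectively. Then there are boxes $W_3,\dots,W_6$ such that*
$$Y=\big(((\Gamma+W_3)\cap W_4)+W_5\big)\cap W_6.$$

*Proof in Appendix.*

It remains to obtain one large diagonal. A later revision can select a subspace of a box $W$, but it receives $W$ without its decomposition into two sides. Two fixed selection rules are enough to overcome this.

**Lemma 4.4.** *Let $E$ be a vector space over a finite field. There are maps $g_1,g_2$ on its subspaces, with $g_i(W)\subseteq W$, having the following property. Whenever $A\cap B=0$ and $\dim A,\dim B\ge m\ge2$, there are $i\in\{1,2\}$ and boxes $W_1,W_2$ such that $g_i(W_1)\cap W_2$ is a diagonal of dimension at least $m/5$. For infinite $m$, read $m/5$ as $m$.*

*Proof in Appendix.*

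A *line* of $\mathcal K$ is an interval of length two, and its *points* are its elements other than the endpoints. Let $\lambda(\mathcal L)\in\mathbb N\cup\{\infty\}$ be the supremum of the numbers of points on a line. This parameter controls the revision number.

**Theorem 4.5.** *Let $\mathcal L$ be a finitary, complemented and modular Tarskian logic, and let $\lambda=\lambda(\mathcal L)$. Then $\operatorname{rn}(\mathcal L)$ is finite iff $\lambda$ is finite. Moreover, if $3\le\lambda<\infty$, then*
$$\lambda\ \le\ \operatorname{rn}(\mathcal L)\ \le\ \lambda+4\lceil\log_2\lambda\rceil+163.$$

*Proof in Appendix.*

The bound depends on neither the size of the language nor the number of non-prime worlds. We have not optimized the constant.

**Corollary 4.6.** *Consider the logic of homogeneous linear equations over a field $F$ in at least two, and possibly infinitely many, unknowns. Its revision number is finite iff $F$ is finite, and it is then $|F|+O(\log|F|)$. In the $\{\leftrightarrow\}$-fragment of classical propositional logic, over any set of atoms, an operator is versatile iff it has a construction with $174$ steps.*

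*Proof in Appendix.*

### 4.2 Equivalences between Atoms

Let $\mathcal E_n$ be classical logic restricted to the formulas $p\leftrightarrow q$, where $p,q$ range over $n$ atoms. Let $\mathcal E_\omega$ be the same logic over countably many atoms. Their belief sets are the equivalence relations on the atoms. Although these logics are fragments of the one in Corollary 4.6, they admit no constant bound.

**Theorem 4.7.** *We have $\operatorname{rn}(\mathcal E_n)\ge(1-o(1))\ln n$. Consequently, $\operatorname{rn}(\mathcal E_\omega)=\infty$.*

*Proof in Appendix.*

The logic $\mathcal E_\omega$ is finitary and complemented, and its lines have at most three points. Modularity therefore cannot be dropped from Theorem 4.5.

## 5 Conclusions and Future Work

Shared success and inclusion characterize the operators generated by revisions in every Tarskian logic, and two rounds always suffice. What depends on the logic is the size of the construction. Two revisions are enough under distributivity, while in finitary complemented modular logics the number is governed by the largest line. In some logics, no finite combination of revisions and contractions is enough.

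We have not characterized all logics with finite revision number. In particular, Theorem 3.2 applies to the Horn and Krom fragments, but we do not know whether their revision numbers are bounded independently of the number of atoms. We also do not know whether the order of growth in Theorem 4.7 is exact. Finally, our revisions are elementary, as in the theorem being extended, and the effect of imposing supplementary postulates on them remains to be studied.

## A Proofs

The definitions of revision and of versatile operator constrain each pair $(K,M)$ separately. Hence admissible values prescribed at some pairs extend to an operator, by using $K+M$ at the other pairs. Likewise, world-selection functions are extended by $\emptyset$.

**Proof of Theorem 2.4.** First observe that
$$X\text{ is split for }(K,M)\iff X=R\cap R'\text{ for some }R\in[M,K+M],\ R'\in[K,K+M].\tag{A.1}$$
From left to right, take $R=X+M$ and $R'=X+K$. Conversely, $X\subseteq(X+M)\cap(X+K)\subseteq R\cap R'=X$. Applying (A.1) at every pair gives (1) $\Leftrightarrow$ (2).

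Assume (2). Since $A\cap B\subseteq\|K*M\|\subseteq B$, setting $\sigma(A,B^c)=\|K*M\|\setminus A$ defines a world-selection function with $\|K*M\|=(A\cap B)\cup\sigma(A,B^c)$. Therefore
$$K*M=(K+M)\cap\mathcal T(\sigma(A,B^c)).$$
Defining $\rho$ from $*'$ in the same way gives (3). Conversely, the last displayed formula defines a revision for any world-selection function $\sigma$, because $\sigma(A,B^c)\subseteq B$. Thus (3) implies (2). ∎

**Proof of Theorem 2.5.** We use the Dedekind–Birkhoff criteria: a lattice is modular iff it has no pentagon sublattice, and distributive iff it has neither a pentagon nor a diamond sublattice.

(1) In a topological representation, a versatile operator satisfies
$$\|K\|\cap\|M\|\subseteq\|K\circledcirc M\|\subseteq\|K\cap M\|=\|K\|\cup\|M\|.$$
This defines $\circledcirc_w$ on closed pairs, and we use intersection elsewhere. Conversely, if the versatile operator $\cap$ is based on a world versatile operator, then $\|K\cap M\|\subseteq\|K\|\cup\|M\|$ for all $K,M$. So every world is prime.

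(2) If $\mathcal K$ is distributive and $X\in[K\cap M,K+M]$, then $(X+K)\cap(X+M)=X+(K\cap M)=X$.

In a diamond with middle elements $K,M,X$, we have $(X+K)\cap(X+M)=K+M\ne X$. A pentagon provides $K\cap M\subseteq X\subsetneq K$ with $X+M=K+M$, and then $(X+K)\cap(X+M)=K\ne X$. In both cases, a versatile operator with $K\circledcirc M=X$ is not split.

(3) If $\mathcal K$ is modular and $X=R\cap R'$ as in (A.1), then $X+M=R\cap(R'+M)=R$. Similarly $X+K=R'$, so the pair is unique.

A pentagon provides $M\subsetneq R\subseteq K+M$ with $R\cap K=M\cap K$. Let both $*$ and $*'$ return their second argument. Changing the single value $K*M$ to $R$ gives a different pair that constructs the same operator. ∎

**Proof of Theorem 3.2.** (1) $\Rightarrow$ (2). Let $C=\|K\circledcirc M\|$. The postulates give $A\cap B\subseteq C\subseteq Cl(A\cup B)$. Define
$$\sigma(A,B^c)=C\cap(B\setminus A),\qquad\rho(B,A^c)=C\cap(A\setminus B),\qquad\tau(A,B)=C\setminus(A\cup B).$$
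These are admissible values of world-selection functions, and their union with $A\cap B$ is $C$. Applying $\mathcal T$ gives (2).

(2) $\Rightarrow$ (3). By Theorem 2.4, the intersection of the first three factors in (2) has the form $(K*M)\cap(M*'K)$. Each $v\in\tau(A,B)$ belongs to $\|K\cap M\|\setminus(\|K\|\cup\|M\|)$, so it is non-prime. For $v\in\mathcal N$, put
$$K\circledcirc_vM=\begin{cases}K\cap M&\text{if }v\in\tau(A,B),\\K+M&\text{otherwise.}\end{cases}$$
Both values are split. In the first case $K\cap M\subseteq T_v$, so the factor indexed by $v$ is $(K+M)\cap T_v$. In the second case it is $K+M$. Hence the second round has exactly the effect of intersecting with $\mathcal T(\tau(A,B))$.

(3) $\Rightarrow$ (4). The operators $+$ and $*_v$ are revisions, and Theorem 2.4 applies to each $\circledcirc_v$.

(4) $\Rightarrow$ (1). The interval $[K\cap M,K+M]$ contains $K$ and $M$. It is closed under every revision and under non-empty intersections. ∎

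**Proof of Theorem 3.3.** For distinct sentences $a,b$, every belief set is an admissible value of $\{a\}\circledcirc\{b\}$.

(1) Choose a permutation $c\mapsto a_c$ of $\mathbb L$ without fixed points, and choose $b_c\notin\{c,a_c\}$. The ordered pairs $(a_c,b_c)$ are distinct, so some versatile operator satisfies $\{a_c\}\circledcirc\{b_c\}=\{c\}$ for every $c$.

Let $\mathcal F$ consist of fewer than $\kappa$ revisions. There is a sentence $c$ with $\mathbb L*\emptyset\ne\{c\}$ for all $*\in\mathcal F$. If $P,Q\ne\{c\}$ and $P*Q=\{c\}$, then $Q\subseteq\{c\}\subseteq P+Q$ forces $Q=\emptyset$ and $P=\mathbb L$. Hence $\mathcal K\setminus\{\{c\}\}$ is closed under $\mathcal F$. It is also closed under intersections. No operator generated by $\mathcal F$ can therefore return $\{c\}$ at $(\{a_c\},\{b_c\})$.

At this pair, split operators take values in $\{\emptyset,\{a_c\},\{b_c\},\mathbb L\}$. The same argument thus applies when $\mathcal F$ contains only the second-round revisions.

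(2) Since $\kappa$ is infinite, some versatile operator is injective on ordered pairs of distinct singletons. It takes at least $m(m-1)$ values on the pairs formed from any $m$ singletons.

Let $Z\subseteq\mathcal K$ be finite with $\emptyset,\mathbb L\in Z$. A one-sided operator sends each pair of singletons from $Z$ into $Z$, and at most $4|Z|$ other pairs lie in $Z\times Z$. Adding its values on $Z\times Z$ thus enlarges $Z$ by a factor of at most five. By induction, a composition with $k$ occurrences of one-sided operators takes at most $5^k(m+2)$ values on the pairs formed from $m$ singletons. This is less than $m(m-1)$ for large $m$. ∎

**Proof of Lemma 4.2.** Extend a versatile operator on the interval to all of $\mathcal K$. The interval is closed under non-empty intersections, and every revision restricts to a revision on it. So a construction of the extension restricts to a construction of the original operator. ∎

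**Proof of Lemma 4.3.** Suppose first that $\pi_A\Gamma\cap\pi_AY=0$ and $\pi_B\Gamma\cap\pi_BY=0$. Choose bases $(a_\xi+b_\xi)_{\xi<e}$ of $\Gamma$ and $(a'_\xi+b'_\xi)_{\xi<e}$ of $Y$, with $a_\xi,a'_\xi\in A$ and $b_\xi,b'_\xi\in B$. The vectors $a_\xi,a'_\xi,b_\xi,b'_\xi$ are jointly independent. Consider the boxes
$$P=\operatorname{span}\{a_\xi-a'_\xi,\ b_\xi-b'_\xi\mid\xi<e\},\qquad Q=\operatorname{span}\{a'_\xi,\ b'_\xi\mid\xi<e\}.$$
An element of $\Gamma+P$ is a finite sum
$$\sum_\xi\big(x_\xi(a_\xi+b_\xi)+y_\xi(a_\xi-a'_\xi)+z_\xi(b_\xi-b'_\xi)\big).$$
It belongs to $Q$ iff $y_\xi=z_\xi=-x_\xi$ for all $\xi$, in which case it equals $\sum_\xi x_\xi(a'_\xi+b'_\xi)$. Thus $(\Gamma+P)\cap Q=Y$.

In general, choose $a''_\xi\in A$ recursively for $\xi<e$, outside both
$$\pi_A\Gamma+\operatorname{span}\{a''_\eta\mid\eta<\xi\}\quad\text{and}\quad\pi_AY+\operatorname{span}\{a''_\eta\mid\eta<\xi\}.$$
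This is possible because both subspaces are proper, by the codimension hypothesis, and no vector space is a union of two proper subspaces. Choose $b''_\xi\in B$ likewise. The diagonal $Z=\operatorname{span}\{a''_\xi+b''_\xi\mid\xi<e\}$ has dimension $e$, and its projections meet those of $\Gamma$ and of $Y$ trivially. Apply the first case from $\Gamma$ to $Z$, and then from $Z$ to $Y$. ∎

**Proof of Lemma 4.4.** We define the maps separately on finite-dimensional and infinite-dimensional subspaces. Unspecified values are $0$. When verifying the property, we may shrink $A$ and $B$ so that both have dimension $m$.

*Finite dimension.* Well-order a basis of $E$, and let $E_\xi$ be the span of the basis vectors of index less than $\xi$. For finite-dimensional $W$, the number $\dim(W\cap E_\xi)$ goes from $0$ to $\dim W$. It grows by at most one at successors and has no jumps at limits.

Hence, if $\dim W=2t>0$, exactly one subspace $f(W)$ of the form $W\cap E_\xi$ has dimension $t$. Extend a basis $u_1,\dots,u_t$ of $f(W)$ by $u'_1,\dots,u'_t$ to a basis of $W$, and set
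$$g_1(W)=\operatorname{span}\{u'_j\mid j\le t\},\qquad g_2(W)=\operatorname{span}\{u_j+u'_j\mid j\le t\}.$$
The subspaces $f(W),g_1(W),g_2(W)$ are pairwise complementary in $W$.

Given $A,B$, put $t=\lfloor m/2\rfloor$. Take the least $\xi$ at which one of $A\cap E_\xi$ and $B\cap E_\xi$ has dimension $t$. By symmetry, assume that $A'=A\cap E_\xi$ does. Since $\dim(B\cap E_\xi)\le t$ and $m\ge2t$, there is a $t$-dimensional $B'\subseteq B$ with $B'\cap E_\xi=0$. The box $W_1=A'\oplus B'$ satisfies $W_1\cap E_\xi=A'$, so $f(W_1)=A'$.

Since $g_1(W_1)\cap g_2(W_1)=0$, one of these subspaces, say $G=g_i(W_1)$, satisfies $\dim(G\cap B')\le t/2$. Let $B_0$ be a complement of $G\cap B'$ in $B'$, and put $W_2=A'\oplus B_0$ and $\Gamma=G\cap W_2$.

As $G$ is a complement of $A'$ in $W_1$, the projection $\pi_B$ maps $G$ isomorphically onto $B'$, and $\Gamma$ is the preimage of $B_0$. Thus $\Gamma\cap A=0$ and $\dim\Gamma\ge\lceil t/2\rceil$. Also $\Gamma\cap B=G\cap B_0=0$, so $\Gamma$ is a diagonal. Finally, $m\le2t+1\le5\lceil t/2\rceil$.

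*Infinite dimension.* We use a minimization over a well-ordering, a device familiar from infinite partition relations (Erdős and Rado 1952). For each infinite $m$, well-order the $m$-dimensional subspaces of $E$. For such a subspace $W$, let $h(W)$ be the first one that contains $W$.

Fix an $m$-dimensional $H$. Since the field is finite, $|H|=m$. So there are at most $2^m$ pairs $(P,Q)$ of $m$-dimensional subspaces of $H$ with $P\cap Q=0$. Each pair yields $2^m$ different spaces $P'\oplus Q$ with $P'\subseteq P$ and $\dim P'=m$. By transfinite recursion, choose one such space $W_H(P,Q)$ for each pair, so that different pairs receive different spaces.

If $W=W_{h(W)}(P,Q)$ for some pair, that pair is unique. In this case let $g_1(W)=g_2(W)$ be the graph, inside $W$, of an isomorphism from $W\cap P$ onto $Q$.

Given $A,B$, choose $m$-dimensional $P\subseteq A$ and $Q\subseteq B$ so that $H=h(P\oplus Q)$ is as early as possible. Let $W=W_H(P,Q)=P'\oplus Q$. Since $W\subseteq H$, the space $h(W)$ is no later than $H$. By minimality applied to $(P',Q)$, it is no earlier. So $h(W)=H$, and $g_1(W)$ is a diagonal of dimension $m$. Take $W_1=W_2=W$. ∎

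**Proof of Theorem 4.5.** A line with $\kappa\ge3$ points is isomorphic to the lattice of $\mathcal L_\kappa$. Theorem 3.3(1) and Lemma 4.2 therefore give the lower bound, including $\operatorname{rn}(\mathcal L)=\infty$ when $\lambda=\infty$.

For the upper bound, let $\lambda\ge3$ be any finite bound on the size of the lines. This also proves finiteness when $\lambda(\mathcal L)<3$. We give a single term that constructs all versatile operators.

*Step 1: the term.* Let $p=2\lceil\log_2\lambda\rceil$. Since $\binom p{p/2}\ge2^{p/2}\ge\lambda$, we can choose distinct sets $J_1,\dots,J_\lambda\subseteq\{1,\dots,p\}$ of size $p/2$. Using binary symbols $\diamond_1,\dots,\diamond_\lambda,\star_1,\star_2$, define
$$z_0=d,\qquad z_j=\Big(\bigcap_{l\in J_j}x_l\Big)\diamond_jz_{j-1}\quad(1\le j\le\lambda),$$
$$\beta_i=\Big(\big((((w_1\star_id)\cap w_2)+w_3)\cap w_4\big)+w_5\Big)\cap w_6\quad(i=1,2).$$
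Let $S$ be the sum, under $+$, of a variable $w_0$, the term $z_\lambda$, five copies of $\beta_1$ and five copies of $\beta_2$. Different summands share only the variable $d$.

*Claim.* The symbols $\diamond_j,\star_i$ can be interpreted as fixed revisions on $\mathcal K$ with the following property. For all $K,M$ and all $X\in[K\cap M,K+M]$, the term $S$ takes the value $X$ when $d=K\cap M$ and the other variables are given suitable values that are split for $(K,M)$.

The claim implies the bound. Given a versatile operator, choose such values for $X=K\circledcirc M$ at every pair. Each of the $p+61$ variables other than $d$ becomes a split operator and costs two steps, by Theorem 2.4. The term has $\lambda+30+11$ occurrences of symbols other than $\cap$, each costing one step. The total is $\lambda+2p+163$.

*Step 2: reduction to factors.* The lattice of a finitary logic is algebraic. We use the classical structure theorem: a complemented modular algebraic lattice is a direct product of lattices, each of which is either complemented modular of length at most three, or the lattice of all subspaces of a vector space of dimension at least four over a division ring (Frink 1946; Crawley and Dilworth 1973, Chapters 4 and 13).

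Being a revision and being split are coordinatewise conditions, so it suffices to prove the claim in each factor. Lines of a factor have at most $\lambda$ points. In particular, each division ring that occurs is finite, and hence a field.

If $[D,W]$ is a line of the factor, let $W\diamond_1D,\dots,W\diamond_\lambda D$ list its points, with repetitions if necessary. If the factor consists of the subspaces of $E$, fix for each $D$ the maps of Lemma 4.4 for $E/D$. For $D\subseteq W$, let $W\star_iD$ be the preimage in $E$ of $g_i(W/D)$. In all remaining cases, the symbols are interpreted as $+$. These operators are revisions.

*Step 3: removing the split part.* Write $D=K\cap M$ and $U=K+M$. For $K'\in[D,K]$ and $M'\in[D,M]$, modularity gives
$$K'+M'=(K'+M)\cap(K+M'),$$
so $K'+M'$ is split by (A.1). Assign to $w_0$ the split element $X_0=(X\cap K)+(X\cap M)$.

Intervals of a complemented modular lattice are complemented, so $X_0$ has a complement $Y$ in $[D,X]$. Then $X=X_0+Y$ and $Y\cap K=Y\cap M=D$. A summand of $S$ takes the value $D$ when all its variables equal $D$. It therefore suffices to obtain $Y$ from some of the summands other than $w_0$. If $Y=D$, there is nothing to do.

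*Step 4: $Y$ covers $D$.* We repeatedly use the modular isomorphism $[P\cap Q,P]\cong[Q,P+Q]$. Let $W=(Y+K)\cap(Y+M)$, which is split, and let $K'=W\cap K=K\cap(Y+M)$.

Since $W+K=Y+K$ covers $K$, the element $W$ covers $K'$. Since $K'+M=Y+M$ covers $M$, the element $K'$ covers $D$. Hence $[D,W]$ is a line and $Y$ is one of its points, say $Y=W\diamond_{j_0}D$.

Put $x_l=W$ for $l\in J_{j_0}$ and $x_l=D$ otherwise. Then $\bigcap_{l\in J_j}x_l$ equals $W$ for $j=j_0$ and $D$ for every other $j$. Every revision satisfies $D*Z=Z$ when $D\subseteq Z$. Consequently $z_\lambda=Y$.

This settles the factors of length at most three. Indeed, $[D,Y]$ embeds in $[K,U]$, and also in $[M,U]\cong[D,K]$. Twice its length is thus at most three, so $Y$ equals or covers $D$.

*Step 5: larger diagonals.* The remaining case is a subspace lattice with $m=\dim(Y/D)\ge2$. Work modulo $D$, with $A=K/D$ and $B=M/D$. Then $Y$ is a diagonal, $\dim A,\dim B\ge m$, and boxes are split by Step 3.

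Lemma 4.4 gives $i$ and boxes $W_1,W_2$ such that $\Gamma=g_i(W_1)\cap W_2$ is a diagonal of dimension at least $m/5$. Every subspace $\Gamma'\subseteq\Gamma$ has the same form. Indeed, injectivity of $\pi_A$ on $\Gamma$ gives
$$\Gamma'=g_i(W_1)\cap\big(W_2\cap(\pi_A\Gamma'\oplus\pi_B\Gamma')\big),$$
and an intersection of boxes is a box.

If $m$ is finite, write $Y$ as a direct sum of at most five subspaces, each of dimension at most $\lceil m/5\rceil\le m/2$. For a summand $Y'$ of dimension $e$, choose $\Gamma'\subseteq\Gamma$ of dimension $e$. The projections of $Y'$ and $\Gamma'$ have codimension at least $m-e\ge e$.

If $m$ is infinite, write $Y$ as a direct sum of two subspaces of dimension $m$. Choose $\Gamma'\subseteq\Gamma$ of dimension $m$ and codimension at least $m$. The projections of $\Gamma'$ and of either summand $Y'$ have codimension at least $m$.

In both cases Lemma 4.3 applies to $\Gamma'$ and $Y'$. Hence each summand $Y'$ is the value of one copy of $\beta_i$ at suitable boxes. Their sum is $Y$, which proves the claim. ∎

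**Proof of Corollary 4.6.** Identify a homogeneous equation with its linear form. The consequences of a set of forms are its linear combinations, so the logic is finitary and its belief sets are the subspaces of the space of forms. This lattice is complemented and modular, and every line has $|F|+1$ points. Theorem 4.5 gives the first assertion.

Encoding truth by $0$ and falsity by $1$ turns $\leftrightarrow$ into addition over $\mathbb F_2$. The biconditional fragment is thus the case $F=\mathbb F_2$. Its lines have three points, and the upper bound is $3+8+163=174$. With fewer than two atoms, the fragment is distributive and two steps suffice. Conversely, every construction is versatile by Theorem 3.2. ∎

**Proof of Theorem 4.7.** We use a Shannon-style counting argument. Identify belief sets with partitions of the $n$ atoms. Let $\mathsf B_n$ be their number and $b(P)$ the number of blocks of $P$. Exactly $\mathsf B_{b(P)}$ belief sets contain $P$.

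We need two published facts.

- $\mathsf B_{n+1}/\mathsf B_n\sim n/\ln n$ (see Harper 1967). In particular, $\ln\mathsf B_n\sim n\ln n$.
- The join of two independent uniformly random partitions has one block with probability $1-o(1)$ (Pittel 2000).

Let $K,M$ be independent and uniform. Two given atoms share a block of $K$ with probability $\mathsf B_{n-1}/\mathsf B_n$. The expected number of pairs sharing a block of $K\cap M$ is therefore
$$\binom n2\Big(\frac{\mathsf B_{n-1}}{\mathsf B_n}\Big)^2=O(\ln^2n).$$
By Markov's inequality, $b(K\cap M)\ge n-\sqrt n$ with probability $1-o(1)$. Together with Pittel's theorem, this shows that the number $V_n$ of versatile operators satisfies
$$\ln V_n=\sum_{K,M}\ln\big|[K\cap M,K+M]\big|\ge(1-o(1))\,\mathsf B_n^2\,n\ln n.$$

A partition $M$ extends to one more atom in $b(M)+1$ ways, so $\mathbb E\,b(M)=\mathsf B_{n+1}/\mathsf B_n-1$. Since $\mathsf B_{b(M)}\le n^{b(M)}$, the number $R_n$ of revisions satisfies
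$$\ln R_n\le\sum_{K,M}b(M)\ln n=(1+o(1))\,\mathsf B_n^2\,n.$$

A construction with $k$ steps is specified by $k$ revisions and $2k+1$ sets of positions among $k+2$ entries. For $k=\operatorname{rn}(\mathcal E_n)$, this gives
$$V_n\le2^{(k+2)(2k+1)}R_n^{\,k}.$$
If $k>\ln n$, the bound already holds. Otherwise the logarithm of the first factor is $O(\ln^2n)$, and the two estimates yield $k\ge(1-o(1))\ln n$.

Finally, the lattice of each $\mathcal E_n$ is an interval in that of $\mathcal E_\omega$. Lemma 4.2 gives $\operatorname{rn}(\mathcal E_\omega)=\infty$. ∎
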